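\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[Approximating coarse Ricci: a short proof]{A short proof of the approximation of coarse Ricci curvature on closed submanifolds of Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Sigma\subset\R^N$ be a closed smooth embedded submanifold, and let $L_t$ be the normalized Gaussian kernel Laplacian built from the ambient distance. Ache and Warren proved that, for $f\in C^4(\Sigma)$, the iterated Carr\'e du Champ $\Gamma_2(L_t,f,f)$ converges uniformly, at rate $t^{1/2}$, to that of the Laplace--Beltrami operator. We give a short self-contained proof. A change of variables in a tubular neighborhood shows that $\Gamma_2(L_t,f,f)(x)$ is a $C^1$ function of $(x,\sqrt t)$ up to $t=0$, and the estimate follows from the mean value theorem. The same argument covers smooth positive densities.
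\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Belkin and Niyogi \cite{BN08} recovered the Laplace--Beltrami operator $\Delta_g$ of a closed smooth submanifold $\Sigma\subset\R^N$ from Gaussian averages that use only the ambient distance. Coifman and Lafon \cite{CL06} extended this to non-uniform densities. Ache and Warren \cite{AWb} iterated such an approximation $L_t$ in order to reach the Ricci curvature through the Bochner formula. Their main theorem says that, for $f\in C^4(\Sigma)$, the iterated Carr\'e du Champ $\Gamma_2(L_t,f,f)$ is uniformly within $O(t^{1/2})$ of $\Gamma_2(\Delta_g,f,f)$. This is the bias estimate behind their estimator of Ricci curvature from a point cloud \cite{AW19}. The purpose of this paper is to give a simpler proof, with the same hypotheses and the same rate.

The difficulty is that each application of $L_t$ divides by $t$, so a small error made at the first step need not be small after the second. In \cite{AWb} this is overcome by expansion. The integrals are localized to geodesic balls, and the chordal distance, the volume form and the test function are expanded in normal coordinates. The products of the resulting terms and remainders are estimated, and are then followed through the second operator. The first version \cite{AWa} has a briefer argument of the same kind in graph coordinates, for $f\in C^5(\Sigma)$.

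The proof given here uses no asymptotic expansion. We treat $s=\sqrt t$ as one more variable, and show that on functions of $(x,s)$ the operator $L_{s^2}$ costs two derivatives and its Carr\'e du Champ costs one, up to and including $s=0$. Statements of this form can be composed. Hence $\Gamma_2$ costs at most three derivatives, and the fourth derivative of $f$ gives the error $O(s)$.

Two observations make this count easy. First, multiplying the kernel by a Gaussian in the normal directions, cut off at a fixed radius, changes its integrals only by a factor that cancels in $L_t$. Integrals over $\Sigma$ thereby become, exactly, integrals over the fixed space $\R^N$, against a kernel that is smooth in $(x,s)$ and is the standard Gaussian at $s=0$. We therefore need no local frames, no comparison of chordal with geodesic distance, and no separate treatment of distant points. Second, the symmetry of the original kernel and Green's formula identify the operator at $s=0$. Thus only the mean and the covariance of the standard Gaussian enter the proof.

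Several of the ideas are borrowed. Smoothness in $\sqrt t$ after rescaling the space variable is the principle of Melrose's heat calculus \cite[Chapter 7]{Mel93}. In a related spirit, Kumar \cite{Kum21} treats graph Laplacians as semiclassical pseudodifferential operators. Our divisions by $s$ are instances of Hadamard's lemma, and identifying a reversible generator by its Dirichlet form is standard. For a single Gaussian average, Liou and Lu \cite{LL25} give uniform expansions to all orders on smooth functions, and Bae and Polonik \cite{BP26} estimate the bias of the first two derivatives. We do not rely on results from any of these papers. Beyond calculus, the proof of the main theorem uses only the tubular neighborhood theorem and Green's formula.

The paper is organized as follows. Section \ref{prelim} recalls the definitions and states the results. Section \ref{bias} contains the whole proof of the main theorem, Theorem \ref{main}. Section \ref{density} proves the version with a smooth positive density, whose proof is outlined in \cite{AWb}. Section \ref{ricci} deduces the convergence to the Ricci tensor.

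\section{Preliminaries and statement of results}\label{prelim}

Throughout, $\Sigma^d\subset\R^N$ is a smooth embedded submanifold which is closed, that is, compact and without boundary. We write $g$ for the induced metric, $\mu$ for its volume measure and $\nabla$ for its gradient. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $v^T$ is the tangential part of $v\in\R^N$ at the point under consideration.

\subsection{Iterated Carr\'e du Champ}

The Carr\'e du Champ of an operator $L$, and its iterate in the sense of Bakry and \'Emery \cite{BE85}, are
\begin{align*}
\Gamma(L,f,h)&=\tfrac12\big(L(fh)-fLh-hLf\big),\\
\Gamma_2(L,f,f)&=\tfrac12L\big(\Gamma(L,f,f)\big)-\Gamma(L,Lf,f).
\end{align*}
For $\Delta_g=\operatorname{div}\nabla$ one has $\Gamma(\Delta_g,f,h)=\langle\nabla f,\nabla h\rangle$, and we use this formula as the definition when $f$ and $h$ are only $C^1$. The same applies to $\Delta_g$ plus a vector field.

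\subsection{Approximate Laplacians and coarse Ricci curvature}

For $t>0$ let $\theta_t(x)=\int_\Sigma e^{-|x-y|^2/2t}\,d\mu(y)$ and
\begin{equation}\label{Lt}
L_tf(x)=\frac{2}{t\,\theta_t(x)}\int_\Sigma\big(f(y)-f(x)\big)e^{-|x-y|^2/2t}\,d\mu(y).
\end{equation}
Substitution in the definition of $\Gamma$ gives
\begin{equation}\label{Gt}
\Gamma(L_t,f,h)(x)=\frac{1}{t\,\theta_t(x)}\int_\Sigma\big(f(y)-f(x)\big)\big(h(y)-h(x)\big)e^{-|x-y|^2/2t}\,d\mu(y).
\end{equation}

For $\zeta\in\R^N$ let $\ell_\zeta$ be the restriction of $\langle\zeta,\cdot\rangle$ to $\Sigma$. The \emph{life-sized coarse Ricci curvature} of \cite{AWb} is defined, for distinct $x,y\in\Sigma$, by
\[
\mathrm{RIC}_L(x,y)=\Gamma_2(L,\ell_\zeta,\ell_\zeta)(x),\qquad \zeta=\frac{y-x}{|y-x|}.
\]

\subsection{Statement of results}

The three statements below are due to Ache and Warren \cite[Theorems 2.6, 2.8 and 2.9]{AWb}. The first is the main one.

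\begin{theorem}\label{main}
Let $\Sigma\subset\R^N$ be a closed smooth embedded submanifold. There is a constant $C$, depending only on $\Sigma\subset\R^N$, such that for all $f\in C^4(\Sigma)$ and all $t>0$,
\[
\sup_{x\in\Sigma}\big|\Gamma_2(L_t,f,f)(x)-\Gamma_2(\Delta_g,f,f)(x)\big|\le C\,\|f\|_{C^4(\Sigma)}^2\,t^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{riccithm}
For $\Sigma$ as in Theorem \ref{main} there is a constant $C$ with the following property. If $\gamma$ is a unit speed geodesic of $\Sigma$, $t>0$, $r>0$ and $\gamma(r)\neq\gamma(0)$, then
\[
\big|\mathrm{RIC}_{L_t}(\gamma(0),\gamma(r))-\mathrm{Ric}_g(\gamma'(0),\gamma'(0))\big|\le C\,(t^{1/2}+r).
\]
\end{theorem}

\subsubsection{Smooth metric measure spaces}

Let $\vartheta\in C^\infty(\Sigma)$ and $\alpha\in[0,1]$, and put
\[
q=e^{-\vartheta},\qquad \theta_t^q(x)=\int_\Sigma e^{-|x-y|^2/2t}q(y)\,d\mu(y).
\]
The Coifman--Lafon operator $L_t^\alpha$ is obtained by replacing $d\mu$ with $(\theta_t^q)^{-\alpha}q\,d\mu$, both in \eqref{Lt} and in its normalizing factor $\theta_t$. Write
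\[
\Delta_{2(1-\alpha)\vartheta}f=\Delta_gf-2(1-\alpha)\langle\nabla\vartheta,\nabla f\rangle.
\]

\begin{theorem}\label{weighted}
Let $\Sigma$ be as in Theorem \ref{main}, let $\vartheta\in C^\infty(\Sigma)$ and let $\alpha\in[0,1]$. There is $C=C(\Sigma,\vartheta,\alpha)$ such that for all $f\in C^4(\Sigma)$ and all $t>0$,
\[
\sup_{x\in\Sigma}\big|\Gamma_2(L_t^\alpha,f,f)(x)-\Gamma_2(\Delta_{2(1-\alpha)\vartheta},f,f)(x)\big|\le C\,\|f\|_{C^4(\Sigma)}^2\,t^{1/2}.
\]
\end{theorem}

\section{Bias error estimates}\label{bias}

\subsection{The scale as a variable}

Let $M=\Sigma\times[-1,1]$, with points $(x,s)$. Let $\|\cdot\|_k$ be the norm of $C^k(M)$, which counts derivatives in $x$ and in $s$ alike. For a function $u$ on $M$ we write $u_s=u(\cdot,s)$, and we regard functions on $\Sigma$ as functions on $M$ that do not depend on $s$. Set $L_0=\Delta_g$ and
\[
\cL u(x,s)=(L_{s^2}u_s)(x),\qquad \cG(u,w)(x,s)=\Gamma(L_{s^2},u_s,w_s)(x).
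\]
Constants $C$ in this section depend only on $\Sigma\subset\R^N$ and on the order $k$ of differentiation. Theorem \ref{main} will be deduced from the following statement.

\begin{proposition}\label{count}
For every integer $k\ge0$, $\cL$ maps $C^{k+2}(M)$ to $C^k(M)$ and $\cG$ maps $C^{k+1}(M)\times C^{k+1}(M)$ to $C^k(M)$, with
\[
\|\cL u\|_k\le C\|u\|_{k+2},\qquad \|\cG(u,w)\|_k\le C\|u\|_{k+1}\|w\|_{k+1}.
\]
\end{proposition}

\subsection{A change of variables}

By the tubular neighborhood theorem there is $\varepsilon>0$ such that $(y,n)\mapsto z=y+n$ is a diffeomorphism from
\[
\{(y,n):y\in\Sigma,\ n\perp T_y\Sigma,\ |n|<2\varepsilon\}
\]
onto an open set $U\subset\R^N$. We use it to extend both the measure and the functions from $\Sigma$ to $\R^N$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\varepsilon,\infty)$. Define $J\in C_c^\infty(\R^N)$ by
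\[
J(z)\,dz=\chi(|n|)\,dn\,d\mu(y)\quad\text{on }U,\qquad J=0\quad\text{off }U,
\]
where $dn$ is Lebesgue measure on the normal space at $y$. Then $J\ge0$. Also $J=1$ on $\Sigma$, since the differential of $(y,n)\mapsto y+n$ at $n=0$ is an isometry.

Fix $\psi\in C_c^\infty(U)$ with $\psi=1$ where $|n|\le\varepsilon$. Extend a function $u$ on $M$ to $\R^N\times[-1,1]$ by $\bar u(y+n,s)=\psi(y+n)u(y,s)$, and by zero off $U$. This extension is bounded in every $C^k$ norm. For $u\in C^1(M)$ and $v\in\R^N$, define a function on $M$ by
\[
D_vu(x,s)=\int_0^1(\partial_v\bar u)(x+\tau sv,s)\,d\tau,\qquad \partial_v=\sum_{i=1}^N v_i\frac{\partial}{\partial z_i}.
\]
It is a difference quotient:
\begin{equation}\label{quot}
s\,D_vu(x,s)=\bar u(x+sv,s)-u(x,s),\qquad D_vu(x,0)=\langle\nabla u_0(x),v\rangle.
\end{equation}
The second identity holds because $\bar u$ is constant in the normal directions near $\Sigma$. By the chain rule, each derivative in $(x,s)$ produces at most one more factor of $v$, so
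\begin{equation}\label{Dbound}
\|D_vu\|_k\le C(1+|v|)^{k+1}\|u\|_{k+1}.
\end{equation}

Apply $D_v$ to the components of the position vector $\iota(x,s)=x$ to obtain $Y_v=D_v\iota:M\to\R^N$, and put
\[
K_v(x,s)=J(x+sv)\exp\Big(-\tfrac12|Y_v(x,s)|^2-\tfrac12|v-Y_v(x,s)|^2\Big).
\]
This function is nonnegative, is smooth in $(v,x,s)\in\R^N\times M$, and equals $1$ when $v=0$.

\begin{lemma}\label{kernel}
We have $K_v(x,0)=e^{-|v|^2/2}$, and $\|K_v\|_k\le Ce^{-|v|^2/8}$ for every $k$. For each $s\ne0$ there is a number $c(s)>0$ such that, for all $F\in C^0(\Sigma)$ and $x\in\Sigma$,
\begin{equation}\label{exact}
\int_{\R^N}\bar F(x+sv)K_v(x,s)\,dv=c(s)\int_\Sigma F(y)e^{-|x-y|^2/2s^2}\,d\mu(y).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{quot}, $Y_v(x,0)=v^T$, so the first claim is the Pythagorean theorem.

Every $Y\in\R^N$ satisfies $|Y|^2+|v-Y|^2\ge|v|^2/2$, so the exponential in $K_v$ is at most $e^{-|v|^2/4}$. By \eqref{Dbound} for $\iota$, and since $J\in C_c^\infty(\R^N)$, each derivative of $K_v$ in $(x,s)$ is this exponential times a function bounded on $M$ by a polynomial in $|v|$. This gives the second claim.

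For \eqref{exact}, substitute $z=x+sv$. Where $J(z)\neq0$ we have $z=y+n$ with $|n|<\varepsilon$, so $\bar F(z)=F(y)$. There \eqref{quot} gives $sY_v=y-x$, and hence $s(v-Y_v)=n$. The left side of \eqref{exact} is therefore
\[
\int_\Sigma F(y)e^{-|x-y|^2/2s^2}\left(|s|^{-N}\int_{(T_y\Sigma)^\perp}\chi(|n|)e^{-|n|^2/2s^2}\,dn\right)d\mu(y).
\]
Each normal space is isometric to $\R^{N-d}$, so the factor in parentheses does not depend on $y$. We take it as $c(s)$.
\end{proof}

\subsection{Counting derivatives}

\begin{proof}[Proof of Proposition \ref{count}]
Let $Z=\int_{\R^N}K_v\,dv$ and $p_v=K_v/Z$. The function $Z$ is positive, and by Lemma \ref{kernel} it is smooth on the compact manifold $M$. Hence
\begin{equation}\label{p}
\|p_v\|_k\le Ce^{-|v|^2/8},\qquad p_v(x,0)=(2\pi)^{-N/2}e^{-|v|^2/2}.
\end{equation}
Fix $x$ and $s\neq0$. Taking $F=1$ in \eqref{exact} gives $Z(x,s)=c(s)\theta_{s^2}(x)$. Next take $F=u_s-u_s(x)$, and then $F=(u_s-u_s(x))(w_s-w_s(x))$. Wherever $K_v(x,s)\ne0$, the corresponding values of $\bar F(x+sv)$ are $sD_vu$ and $s^2D_vu\,D_vw$. So \eqref{Lt} and \eqref{Gt} become
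\begin{equation}\label{rep}
\cL u=\frac2s\int_{\R^N}D_vu\;p_v\,dv,\qquad \cG(u,w)=\int_{\R^N}D_vu\,D_vw\;p_v\,dv\qquad(s\ne0).
\end{equation}

The standard Gaussian has identity covariance, so at $s=0$ the second integral equals $\langle\nabla u_0,\nabla w_0\rangle$. Thus the formula for $\cG$ holds on all of $M$. By \eqref{Dbound} and \eqref{p} we may differentiate it $k$ times under the integral sign, which proves the assertion about $\cG$.

For the same reason, $A=\int_{\R^N}D_vu\;p_v\,dv$ lies in $C^{k+1}(M)$ when $u\in C^{k+2}(M)$, and $\|A\|_{k+1}\le C\|u\|_{k+2}$. The standard Gaussian has mean zero, so $A(x,0)=0$. Therefore $\cL u=2A/s$ agrees for $s\ne0$ with
\[
B(x,s)=2\int_0^1(\partial_sA)(x,\tau s)\,d\tau,
\]
which lies in $C^k(M)$ and satisfies $\|B\|_k\le C\|u\|_{k+2}$.

It remains to show that $B_0=\Delta_gu_0$. Let $h\in C^\infty(\Sigma)$ and $t=s^2>0$. By \eqref{Lt} and \eqref{Gt},
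\begin{multline}\label{sym}
\int_\Sigma\big(hL_tu_s+\Gamma(L_t,u_s,h)\big)\theta_t\,d\mu\\
=\frac1t\iint\big(u_s(y)-u_s(x)\big)\big(h(y)+h(x)\big)e^{-|x-y|^2/2t}\,d\mu(y)\,d\mu(x)=0,
\end{multline}
because the integrand is antisymmetric in $x$ and $y$. Multiplying by $c(s)$ gives $\int_\Sigma\big(hB+\cG(u,h)\big)Z\,d\mu=0$ for $s\ne0$. By continuity this also holds at $s=0$, where $Z$ is the constant $(2\pi)^{N/2}$. Green's formula now yields
\[
\int_\Sigma hB_0\,d\mu=-\int_\Sigma\langle\nabla u_0,\nabla h\rangle\,d\mu=\int_\Sigma h\,\Delta_gu_0\,d\mu.
\]
Since $h$ is arbitrary, $B_0=\Delta_gu_0$. Hence $\cL u=B$ on $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f\in C^4(\Sigma)$. Proposition \ref{count} gives $\cG(f,f)\in C^3(M)$ and $\cL f\in C^2(M)$. A second application gives
\[
H:=\tfrac12\cL\big(\cG(f,f)\big)-\cG(\cL f,f)\in C^1(M),\qquad \|H\|_1\le C\|f\|^2_{C^4(\Sigma)}.
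\]
By definition, $H(x,s)=\Gamma_2(L_{s^2},f,f)(x)$, where $L_0=\Delta_g$. For $t\le1$ the theorem is therefore the mean value inequality
\[
|H(x,\sqrt t)-H(x,0)|\le\sqrt t\,\sup_M|\partial_sH|.
\]
For $t>1$ the operator $L_t$ has norm at most $4$ on $C^0(\Sigma)$, so each of the two terms being compared is bounded by $C\|f\|^2_{C^4(\Sigma)}$.
\end{proof}

\begin{remark}
Expansions were not needed above, but they can be read off afterwards. If $f,h\in C^5(\Sigma)$, then $\cL f\in C^3(M)$, $\cG(f,h)\in C^4(M)$ and $H\in C^2(M)$, and all three are even in $s$. Taylor's theorem in $s$ gives, uniformly on $\Sigma$ as $t\to0$,
\begin{align*}
L_tf&=\Delta_gf+tG_1+O(t^{3/2}),\\
\Gamma(L_t,f,h)&=\langle\nabla f,\nabla h\rangle+tG_2+O(t^2),\\
\Gamma_2(L_t,f,f)&=\Gamma_2(\Delta_g,f,f)+O(t),
\end{align*}
where $G_1=\frac12\partial_s^2\cL f|_{s=0}$ and $G_2=\frac12\partial_s^2\cG(f,h)|_{s=0}$. The last line improves the rate $t^{1/2}$ given for $C^5$ functions in \cite[Proposition 3.1]{AWb}.
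\end{remark}

\section{Non-uniform density}\label{density}

The weight in $L_t^\alpha$ depends on the scale. This causes no difficulty, since the functions in Section \ref{bias} were already allowed to depend on $s$.

\begin{proof}[Proof of Theorem \ref{weighted}]
First let $a$ be any smooth positive function on $M$, and for $s\neq0$ replace $d\mu$ by $a_s\,d\mu$ in the definitions of $\theta_{s^2}$ and $L_{s^2}$. We claim that Proposition \ref{count} remains true, with constants depending also on $a$, if we take
\begin{equation}\label{L0}
L_0f=a_0^{-2}\operatorname{div}(a_0^2\nabla f)=\Delta_gf+2\langle\nabla\log a_0,\nabla f\rangle.
\end{equation}

To see this, set
\[
K_v^a(x,s)=\bar a(x+sv,s)K_v(x,s),\qquad Z^a=\int_{\R^N}K_v^a\,dv,\qquad p_v^a=K_v^a/Z^a.
\]
Applying \eqref{exact} to $Fa_s$ shows that \eqref{exact} holds for the kernel $K_v^a$ and the measure $a_s\,d\mu$. Hence \eqref{rep} holds for the new operators, with $p_v^a$ in place of $p_v$. The derivatives of $\bar a(x+sv,s)$ grow at most polynomially in $v$, so the proof of Lemma \ref{kernel} gives $\|K_v^a\|_k\le Ce^{-|v|^2/8}$. Moreover $K_v^a(x,0)=a_0(x)e^{-|v|^2/2}$. Thus $Z^a$ is smooth and positive, $Z^a(x,0)=(2\pi)^{N/2}a_0(x)$, and $p_v^a$ satisfies \eqref{p}. The estimates for $\cG$ and $B$ follow as before. Finally, \eqref{sym} holds with $a_s\,d\mu$ in place of $d\mu$, and gives $\int_\Sigma(hB+\cG(u,h))Z^aa\,d\mu=0$. At $s=0$ this reads
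\[
\int_\Sigma\big(hB_0+\langle\nabla u_0,\nabla h\rangle\big)a_0^2\,d\mu=0.
\]
So $B_0=L_0u_0$, and the claim is proved.

The case $a=q$ shows that $Z^q$ is smooth and positive on $M$. It equals $c(s)\theta^q_{s^2}$ for $s\ne0$, and $(2\pi)^{N/2}q$ for $s=0$. We may therefore take $a=(Z^q)^{-\alpha}q$. For $s\neq0$ the resulting operator is $L^\alpha_{s^2}$, since the factor $c(s)^{-\alpha}$ cancels in the normalization. Also $a_0$ is a constant multiple of $e^{-(1-\alpha)\vartheta}$, so \eqref{L0} is $\Delta_{2(1-\alpha)\vartheta}$. The proof of Theorem \ref{main} now applies without change.
\end{proof}

\section{Convergence of coarse Ricci to the Ricci tensor}\label{ricci}

For completeness we deduce Theorem \ref{riccithm}, following the argument of \cite[Section 5]{AWb}.

\begin{proof}[Proof of Theorem \ref{riccithm}]
Put $x=\gamma(0)$ and $e=\gamma'(0)$, and let $\mathrm{II}$ be the second fundamental form of $\Sigma$. The function $\ell_\zeta$ has gradient $\zeta^T$ and Hessian $\langle\mathrm{II},\zeta\rangle$. The Bochner formula $\Gamma_2(\Delta_g,f,f)=\mathrm{Ric}_g(\nabla f,\nabla f)+|\nabla^2f|^2$ gives
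\[
Q_x(\zeta):=\Gamma_2(\Delta_g,\ell_\zeta,\ell_\zeta)(x)=\mathrm{Ric}_g(\zeta^T,\zeta^T)+|\langle\mathrm{II}_x,\zeta\rangle|^2.
\]
Thus $Q_x$ is a quadratic form on $\R^N$, bounded uniformly in $x$, and $Q_x(e)=\mathrm{Ric}_g(e,e)$.

Let $b=(\gamma(r)-x)/r$ and $\zeta=b/|b|$. The ambient acceleration $\gamma''=\mathrm{II}(\gamma',\gamma')$ is bounded, so $|b-e|\le Cr$. Since $|\zeta-b|=\big|1-|b|\big|\le|b-e|$, we also have $|\zeta-e|\le 2Cr$. The norms $\|\ell_\zeta\|_{C^4(\Sigma)}$ are bounded over unit vectors $\zeta$. Hence Theorem \ref{main} yields
\begin{align*}
\big|\mathrm{RIC}_{L_t}(x,\gamma(r))-\mathrm{Ric}_g(e,e)\big|
&\le\big|\Gamma_2(L_t,\ell_\zeta,\ell_\zeta)(x)-Q_x(\zeta)\big|+\big|Q_x(\zeta)-Q_x(e)\big|\\
&\le C'(t^{1/2}+r),
\end{align*}
with $C'$ depending only on $\Sigma\subset\R^N$.
\end{proof}

\end{document}
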